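\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,graphicx,enumitem}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\Cc}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\bth}{\boldsymbol\theta}
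\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\bbe}{\boldsymbol\beta}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Objective priors that obey the stopping rule principle:\\ existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeffreys' prior depends on the rule used to stop sampling, and this is a classical objection to objective Bayesian inference. We show that the dependence can be removed, in exactly one way. Consider rules that assign a continuous prior density to each model, are invariant under sufficiency and reparametrization, and commute with restriction of the parameter space. On $n$-parameter models whose skewness form is exact, a class that contains all exponential families and their sequential versions, a unique such rule is independent of the stopping rule. For $n=1$ the class contains every regular model, and uniqueness holds among priors that are continuously differentiable relative to Jeffreys' prior. In an exponential family with log-partition function $\psi$, the prior is $(\det\nabla^2\psi)^{1/(n+2)}d\bth$. It has this same form in every dual Bregman representation, and its posterior is proper whenever the maximum likelihood estimate exists. For $n\ge2$, uniqueness follows from a complete classification that assumes no formula for the prior and no continuous dependence on the model. In particular, on the class of all regular models, Jeffreys' rule is the only invariant local rule that ignores a fixed sample size. We also construct a nonlocal stopping-invariant extension beyond the exact class.
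\end{abstract}

\noindent\textbf{Keywords:} objective priors, stopping rule principle, Jeffreys' prior, dual Bregman representations, information geometry

\section{Introduction}

An objective prior is a prior computed from the statistical model by a fixed rule. The best known example, Jeffreys' prior, is unaffected by a change of parameter, by reduction to a sufficient statistic, and by the size of the sample. It is affected by the stopping rule. For Bernoulli trials it equals $p^{-1/2}(1-p)^{-1/2}$ when the number of trials is fixed, and $p^{-1}(1-p)^{-1/2}$ when the number of successes is fixed. Two experimenters with the same data thus report different posteriors, contrary to the stopping rule principle \citep{BW88}. This is a standing objection to formal rules for priors \citep{KW96,dHG21}. The objective Bayesian literature has generally accepted the dependence and computed a separate prior for each design \citep{Ye93,SB08}.

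The same phenomenon has a geometric side. \citet{FBD26} recently determined all the ways of writing the Bregman divergence of an exponential family as a weighted Bregman divergence with swapped arguments. They obtain a projective family of geometries on one parameter space, all describing the same likelihood. When the weight can be realized by a stopping rule, the corresponding geometry is that of the stopped experiment. For example, their two Poisson geometries belong to a Poisson process observed for a fixed time and until a fixed count. It is then natural to look for a measure that all these geometries share. There is one, namely the affine surface area of \citet{Bla23} on the graph of the generator.

This paper shows that this measure is the trace of a general rule for priors, that the rule obeys the stopping rule principle, and that no other invariant local rule does. The invariance requirements we use go back to \citet{Har64}, who concluded that invariance rarely determines a prior. We find that they do determine it once they are imposed on all models at the same time.

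Several ingredients are known. The effect of stopping on the Fisher metric and the skewness tensor is due to \citet{AT89} and \citet{OAT91}. \citet{KTT11} identified the projective changes that preserve dual flatness and related them to efficient sequential plans; the same group action is studied by \citet{LM90} and \citet{HL25}. Our prior belongs to the family of $\alpha$-parallel priors \citep{Har65,TA05}, with $\alpha=n/(n+2)$. It differs from the Weyl prior of \citet{JTZ20}, which has $\alpha=-n$. In dimension one it is the uniform prior in the parametrization of \citet{Ans64}, and it contains the neutral priors of \citet{Ker11}; existence for $n=1$ is implicit in those works. The known uniqueness theorems \citep{Che82,AJLS15,Dow18} concern tensors and assume some continuity in the model. They do not apply to priors, which are defined only up to a constant and so have no value at a point. To our knowledge, the stopping invariance for $n\ge2$ and the uniqueness and classification theorems below are new.

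Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:exist} gives a prior $\pi^\star$, computed from the experiment alone, that is unchanged by every stopping rule that preserves regularity.
\item Theorem~\ref{thm:class} classifies, for $n\ge2$, all invariant local rules that ignore a fixed sample size. They reduce to Jeffreys' rule on the class of all regular models, and to the $\alpha$-parallel rules on models with exact skewness form.
\item Theorem~\ref{thm:unique} shows that $\pi^\star$ is the only such rule that obeys the stopping rule principle, and that for $n\ge2$ it has no local extension to all regular models. Proposition~\ref{prop:global} gives a nonlocal extension.
\item Propositions~\ref{prop:dual}--\ref{prop:formula} treat exponential families. The prior is common to all dual Bregman representations, it makes all the associated conjugate priors proper, and it is already singled out by multinomial sampling among rules given by a differentiable formula.
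\end{itemize}

Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:exp} applies them to exponential families. Proofs are collected in Appendix~\ref{app}.

\section{Background and preliminaries}\label{sec:back}

\subsection{Regular models}

Sample spaces are standard Borel spaces $\Omega$ with a $\sigma$-finite measure $\mu$. We write $\Sp(\mu)$ for the set of almost everywhere positive unit vectors of $L^3(\mu)$, and we represent a density $p$ by $p^{1/3}\in\Sp(\mu)$. A \emph{cell} is an open subset of $\R^n$ diffeomorphic to $\R^n$, such as an open convex set.

\begin{definition}[Regular model]
A \emph{family} on an open set $O\subset\R^n$ is a $C^1$ map $s:O\to L^3(\mu)$ with values in $\Sp(\mu)$. Its distributions are $P_\bu=s(\bu)^3\mu$ and its score is $\bS_\bu=3\nabla s(\bu)/s(\bu)$. Its Fisher information and skewness tensor are
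\begin{equation}\label{eq:IT}
I_{ij}=\E_\bu[S_iS_j]=9\!\int\! s\,\partial_is\,\partial_js\,d\mu,\qquad
T_{ijk}=\E_\bu[S_iS_jS_k]=27\!\int\!\partial_is\,\partial_js\,\partial_ks\,d\mu .
\end{equation}
The family is \emph{nondegenerate} if $\bI\succ0$ on $O$. A \emph{regular model} is a nondegenerate family on a cell. The class of regular models of dimension $n$ is denoted by $\M_n$.
\end{definition}

This is the analogue for third moments of continuous differentiability in quadratic mean; see \citet{AJLS18}. The score is centered, and $\bI$ and $T$ are continuous functions of the $1$-jet $(s(\bu),\nabla s(\bu))$. Regular minimal exponential families belong to $\M_n$. We write
\[
G_n(\bu)(\bz)=\exp\bigl\{(\langle\bu,\bz\rangle-\|\bu\|^2/2)/3\bigr\}
\]
for the Gaussian location model over the standard normal law on $\R^n$. It has $T=0$.

\begin{definition}[Skewness form]
The \emph{skewness form} of a nondegenerate family is the continuous $1$-form $\eta_i=\sum_{j,k}I^{jk}T_{ijk}$, where $(I^{jk})=\bI^{-1}$. We denote by $\Cc_n$ the class of regular models for which $\bet=\nabla W$ for some $C^1$ function $W$, called a \emph{potential}.
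\end{definition}

Clearly $\Cc_1=\M_1$. An exponential family in natural coordinates has $\bI=\nabla^2\psi$ and $T=\nabla^3\psi$, so it belongs to $\Cc_n$ with $W=\log\det\nabla^2\psi$. Gaussian nonlinear regression with known covariance belongs to $\Cc_n$ with $W=0$.

We use three operations on families.
\begin{itemize}
\item The \emph{product} $s\otimes s'$ describes independent observations with a common parameter. The tensors $\bI$ and $T$ add.
\item A \emph{lift} is a linear isometry $J:L^3(\mu)\to L^3(\mu')$ of the form $Jv=m\cdot(v\circ\kappa)$, where $m>0$ and $\kappa:\Omega'\to\Omega$ sends $m^3\mu'$ to $\mu$. Thus $\kappa$ is sufficient for $Js$, and its model is $s$. Lifts preserve the law of the score. Examples are changes of dominating measure, permutations of factors, and $v\mapsto v\otimes v_0$ for a fixed positive unit vector $v_0$. If $J$ is a lift, so is $J\otimes\Id$.
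\item Let $N\ge1$ be a stopping time for independent observations from $s$, almost surely finite under every $P_\bu$. The \emph{stopped model} $s^N$ is defined on the disjoint union of the sets $\{N=k\}\subset\Omega^k$, and equals $s^{\otimes k}$ on the $k$th set. We call $N$ \emph{regular} if $s^N$ is $C^1$ in $L^3$. Bounded stopping times are regular.
\end{itemize}

\subsection{Prior rules}

\begin{definition}[Prior rule]
Let $\K$ be $\M_n$ or $\Cc_n$. A \emph{prior rule} on $\K$ assigns to each $s\in\K$ a measure $\pi_s$ on its parameter cell, with a continuous positive density, defined up to a constant factor. We consider the following axioms.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item \emph{Invariance.} $\pi_{Js}\propto\pi_s$ for every lift $J$, and $\pi_{s\circ\sigma}$ is proportional to the pullback of $\pi_s$ for every diffeomorphism $\sigma$ between cells.
\item \emph{Locality.} $\pi_{s|V}\propto\pi_s|_V$ for every cell $V$ in the domain of $s$.
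\item \emph{Independence of sample size.} $\pi_{s^{\otimes k}}\propto\pi_s$ for every $k\ge1$.
\item \emph{Stopping rule principle.} $\pi_{s^N}\propto\pi_s$ for every bounded stopping time $N$.
\end{enumerate}
\end{definition}

Both classes are stable under these operations; for stopping, see Proposition~\ref{prop:stop}. Axiom (A4) contains (A3). On $\Cc_n$, the $\alpha$-parallel priors are
\begin{equation}\label{eq:alpha}
\pi^{(\alpha)}_s=e^{-\alpha W/2}\,\pi^{\mathrm J}_s,\qquad \pi^{\mathrm J}_s=\sqrt{\det\bI}\,d\bu,\qquad\alpha\in\R .
\end{equation}
They satisfy (A1)--(A3), since $\bI$ and $T$ are tensors determined by the law of the score and are both multiplied by $k$ in $s^{\otimes k}$. Jeffreys' rule $\pi^{\mathrm J}$ satisfies (A1)--(A3) on all of $\M_n$.

\subsection{Dual Bregman representations}\label{sec:dualback}

Consider a regular minimal exponential family with statistic $\by$, log-partition function $\psi$ and mean $\bx\in\X$. Let $f=\psi^*$, with Bregman divergence $d_f$. Take an invertible matrix $\bM=\bigl(\begin{smallmatrix}\bA&\bb\\ \bc^\top&d\end{smallmatrix}\bigr)$ such that $g(\bx)=\bc^\top\bx+d>0$ on $\X$. \citet[Section~3.1]{FBD26} construct a diffeomorphism $\bt=\tau(\bx)$ and a Legendre function $h$ such that
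\begin{gather}
d_f(\by,\bx)=g(\by)\,d_h(\tau(\bx),\tau(\by)),\qquad \bx,\by\in\X,\label{eq:dual}\\
\nabla^2f=g\,J_\tau^\top(\nabla^2h\circ\tau)J_\tau,\qquad \det J_\tau=g\det\nabla^2f/\det\bM,\label{eq:jac}
\end{gather}
where $J_\tau$ is the Jacobian matrix. Up to a term free of $\bx$, the log-likelihood of an observation $\by$ is
\begin{equation}\label{eq:dualll}
\langle\bt,\bA\by+\bb\rangle-g(\by)h(\bt).
\end{equation}

\section{Stopping-invariant priors}\label{sec:main}

We can now state the question precisely.
\begin{itemize}
\item[($\mathcal Q$)] Which prior rules, if any, satisfy (A1), (A2) and (A4)?
\end{itemize}
Using Jeffreys' prior for a single observation, whatever the design, is not an answer. A geometric observation is a stopped Bernoulli experiment and is also a single observation in its own right, so this recipe gives it two different priors. A rule has to be computed from the experiment as a whole.

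\subsection{Existence}

The first two identities below are those of \citet{AT89} and \citet{OAT91}. We include a proof because we assume nothing about the moments of $N$.

\begin{proposition}\label{prop:stop}
Let $s\in\M_n$ and let $N$ be a regular stopping time. Then $\nu(\bu)=\E_\bu N$ is finite and $C^1$, and the stopped model satisfies
\begin{equation}\label{eq:stop}
\bI^N=\nu\bI,\qquad T^N_{ijk}=\nu T_{ijk}+I_{jk}\partial_i\nu+I_{ik}\partial_j\nu+I_{ij}\partial_k\nu .
\end{equation}
Consequently $\bet^N=\bet+(n+2)\nabla\log\nu$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:stop}.\end{proof}

\begin{theorem}[Existence]\label{thm:exist}
For every $n\ge1$, the rule
\begin{equation}\label{eq:star}
\pi^\star_s=\exp\Bigl\{-\frac{n}{2(n+2)}W\Bigr\}\sqrt{\det\bI}\,d\bu
\end{equation}
satisfies \textup{(A1)--(A4)} on $\Cc_n$. Moreover, $s^N\in\Cc_n$ and $\pi^\star_{s^N}\propto\pi^\star_s$ for every $s\in\Cc_n$ and every regular stopping time $N$, bounded or not.
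\end{theorem}
\begin{proof}
By Proposition~\ref{prop:stop}, $W+(n+2)\log\nu$ is a potential of $s^N$. Hence
\begin{equation}\label{eq:alphastop}
\pi^{(\alpha)}_{s^N}\propto\nu^{(n-\alpha(n+2))/2}\,\pi^{(\alpha)}_s ,
\end{equation}
and $\pi^\star$ is the case $\alpha=n/(n+2)$.
\end{proof}

The skewness of the stopped experiment thus records enough about the design to cancel its effect on the Fisher information. Equivalently, $\pi^\star$ is the volume of the metric $e^{-W/(n+2)}\bI$, which stopping changes only by a constant.

\subsection{Classification and uniqueness}

The axioms do not say that the prior is built from $\bI$ and $T$, or from finitely many moments, or that close models receive close priors. For $n\ge2$ they nevertheless leave very little freedom.

\begin{theorem}[Classification]\label{thm:class}
Let $n\ge2$.
\begin{itemize}
\item[i)] Jeffreys' rule is the only prior rule on $\M_n$ that satisfies \textup{(A1)--(A3)}.
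\item[ii)] The prior rules on $\Cc_n$ that satisfy \textup{(A1)--(A3)} are exactly the rules $\pi^{(\alpha)}$, $\alpha\in\R$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:class}.\end{proof}

The proof has two parts. First, two points of a cell of dimension at least two can be joined by two disjoint paths, and one model can be made to imitate two given models along them. It follows that the change of $\log(d\pi/d\pi^{\mathrm J})$ between two points depends only on the model near these points and on the change of $W$. Second, by the central limit theorem, larger and larger samples from any two models can be placed inside a single model, at points that accumulate. Continuity of this one prior then removes the dependence on the endpoints.

The following theorem answers ($\mathcal Q$).

\begin{theorem}[Uniqueness]\label{thm:unique}\leavevmode
\begin{itemize}
\item[i)] If $n\ge2$, then $\pi^\star$ is the only prior rule on $\Cc_n$ that satisfies \textup{(A1)}, \textup{(A2)} and \textup{(A4)}. No prior rule on $\M_n$ satisfies these three axioms.
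\item[ii)] If $n=1$, then $\pi^\star$ is the only prior rule on $\M_1$ that satisfies \textup{(A1)}, \textup{(A2)} and \textup{(A4)} and for which every ratio $d\pi_s/d\pi^{\mathrm J}_s$ is $C^1$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:unique}.\end{proof}

In dimension one the two paths are not available. The proof of ii) uses the Skorokhod embedding instead, which makes the score of any model close in law to that of a stopped Gaussian model. The extra hypothesis says that the prior density is $C^1$ in Fisher arc length. We do not know whether it can be dropped.

\begin{remark}[Independent experiments]\label{rem:product}
One may also require that independent experiments with separate parameters receive the product of their priors. For a rule on all regular models, this and (A1)--(A3) characterize Jeffreys' rule in dimension one as well: apply Theorem~\ref{thm:class} to $s(u_1)\otimes s(u_2)$. The requirement is incompatible with (A1), (A2) and (A4) on $\Cc_1\cup\Cc_2$. Indeed, replacing $s(u_1)\otimes s'(u_2)$ by $s^N(u_1)\otimes s'(u_2)$ multiplies the two-dimensional prior \eqref{eq:star} by $\nu(u_1)^{-1/4}$. By Theorem~\ref{thm:unique}, no invariant local rule can ignore both joint stopping and separate stopping of the two arms of a trial.
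\end{remark}

\subsection{A nonlocal extension}

For $n\ge2$, a stopping-invariant prior can still be defined outside $\Cc_n$ if locality is given up. We replace $\bet$ by the nearest gradient, in the spirit of the gauge of \citet{Gau84}. For $s\in\M_n$ with parameter cell $U$ and $V$ in the Sobolev space $W^{1,n}_{\mathrm{loc}}(U)$, put
\[
\mathcal E_s(V)=\int_U\bigl[(\bet-\nabla V)^\top\bI^{-1}(\bet-\nabla V)\bigr]^{n/2}\sqrt{\det\bI}\,d\bu .
\]
We say that $s$ has \emph{finite energy} if $\mathcal E_s(V)<\infty$ for some $V$. This holds for every model in $\Cc_n$, and for the restriction of every regular model to a relatively compact cell.

\begin{proposition}\label{prop:global}
Let $n\ge2$. If $s$ has finite energy, then $\mathcal E_s$ has a minimizer $V_s$, which is continuous and unique up to a constant. Replacing $W$ by $V_s$ in \eqref{eq:star} defines a rule on the models of finite energy that satisfies \textup{(A1)}, is unchanged by every regular stopping time, and equals $\pi^\star$ on $\Cc_n$.
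\end{proposition}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

\section{Application to exponential families}\label{sec:exp}

\subsection{A measure common to all dual representations}

For an exponential family, \eqref{eq:star} becomes
\begin{equation}\label{eq:starexp}
\pi^\star=(\det\nabla^2\psi)^{1/(n+2)}\,d\bth=(\det\nabla^2f)^{(n+1)/(n+2)}\,d\bx ,
\end{equation}
the affine surface area of the graph of $\psi$. By Theorem~\ref{thm:exist}, the same formula applies under every regular stopping rule, so expected sample sizes never have to be computed.

The dual representations of Section~\ref{sec:dualback} are related to stopping as follows. If $\sum_{k\le N}g(\by_k)=1$ almost surely, then by \eqref{eq:dualll} the stopped log-likelihood is
\[
\Bigl\langle\bt,\sum_{k\le N}(\bA\by_k+\bb)\Bigr\rangle-h(\bt).
\]
The stopped experiment is then an exponential family with natural parameter $\bt$ and log-partition function $h$. Such a stopping time need not exist, but $\pi^\star$ is compatible with every representation.

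\begin{proposition}\label{prop:dual}
For every dual representation $(h,\tau)$ with weight $g$ and every $\gamma\in\R$,
\[
(\det\nabla^2h)^\gamma\,d\bt\;\propto\;g^{\,1-(n+2)\gamma}\,(\det\nabla^2\psi)^\gamma\,d\bth .
\]
Hence $\pi^\star\propto(\det\nabla^2h)^{1/(n+2)}d\bt$ in every representation. If $g$ is not constant, no other exponent gives the same measure in $\bt$ and in $\bth$.
\end{proposition}
\begin{proof}
By \eqref{eq:jac}, $\det\nabla^2h\propto g^{-(n+2)}/\det\nabla^2f$ and $d\bt\propto g\det\nabla^2f\,d\bx$. It remains to use $\nabla^2\psi=(\nabla^2f)^{-1}$ and $d\bth=\det\nabla^2f\,d\bx$.
\end{proof}

\subsection{Conjugate priors and posterior propriety}

\citet{FBD26} write conjugate priors with respect to Lebesgue measure in $\bx$ and assume that they are normalizable. Taking $\pi^\star$ as the base measure removes both the choice of coordinates and the assumption. By \eqref{eq:dual} and Proposition~\ref{prop:dual}, for $\beta>0$ and $\bz\in\X$,
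\begin{equation}\label{eq:conj}
e^{-\beta d_f(\bz,\bx)}\,\pi^\star(d\bx)\;\propto\;e^{-\beta g(\bz)d_h(\bt,\tau(\bz))}\,(\det\nabla^2h)^{1/(n+2)}\,d\bt ,
\end{equation}
so all representations generate the same conjugate family.

\begin{proposition}\label{prop:proper}
The measure \eqref{eq:conj} is finite for every $\beta>0$ and $\bz\in\X$. In particular, the posterior under $\pi^\star$ is proper whenever the sample mean lies in $\X$, that is, whenever the maximum likelihood estimate exists.
\end{proposition}
\begin{proof}See Appendix~\ref{app:proper}.\end{proof}

The proof of finiteness also applies on the interior of the natural parameter space of a non-regular minimal family. In that setting Jeffreys' posterior can be improper for every sample; see \citet{GH09} and \citet[Example~14]{Har13}.

\subsection{Uniqueness within exponential families}

Theorem~\ref{thm:unique} concerns rules defined on a large class of models. If the prior is assumed to be given by a differentiable formula, as in \citet{Har65}, then exponential families and a single stopping rule are enough.

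\begin{proposition}\label{prop:formula}
Let $n\ge1$. Consider a rule defined only on regular minimal exponential families of dimension $n$, whose density in natural coordinates satisfies
\[
\nabla\log\pi=\Phi(\nabla^2\psi,\dots,\nabla^m\psi)
\]
for some $m\ge3$ and some function $\Phi$ differentiable at $(\Id,0,\dots,0)$. Suppose that it satisfies \textup{(A1)} and \textup{(A3)}, and gives the same prior to multinomial and negative multinomial sampling. Then it is $\pi^\star$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:formula}.\end{proof}

\subsection{Classical models}

Table~\ref{tab} compares $\pi^\star$ with Jeffreys' prior. In each row both designs yield exponential families, and the last column follows from \eqref{eq:starexp} applied to either one. In the Poisson row the two log-partition functions are $e^t$ and $-\log t$, the generators from which \citet{FBD26} derive the EM and NoLips algorithms.

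\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llccc}
\toprule
Process & Inverse sampling stops at & Jeffreys, fixed duration & Jeffreys, inverse sampling & $\pi^\star$\\
\midrule
Bernoulli & a fixed number of successes & $p^{-1/2}(1-p)^{-1/2}$ & $p^{-1}(1-p)^{-1/2}$ & $p^{-2/3}(1-p)^{-2/3}$\\
Poisson & a fixed count & $\lambda^{-1/2}$ & $\lambda^{-1}$ & $\lambda^{-2/3}$\\
Brownian, drift $v>0$ & a fixed level & $1$ & $v^{-1/2}$ & $1$\\
Multinomial & a fixed count in cell $0$ & $\prod_{i=0}^np_i^{-1/2}$ & $p_0^{-n/2}\prod_{i=0}^np_i^{-1/2}$ & $\prod_{i=0}^np_i^{-(n+1)/(n+2)}$\\
\bottomrule
\end{tabular}}
\caption{Prior densities under direct and inverse sampling.}\label{tab}
\end{table}

For the multinomial model, $\pi^\star$ is the Dirichlet law with all parameters equal to $1/(n+2)$. Its total weight is less than one observation in every dimension, whereas that of Jeffreys' prior grows linearly. It is close to the prior of \citet{Per47}, whose parameters are $1/(n+1)$.

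\section{Conclusion}

Invariance and the stopping rule principle are compatible. On models with exact skewness form they determine, together with locality, a single prior. In an exponential family this prior is the measure shared by all dual Bregman representations. On the class of all multiparameter regular models, locality, invariance and independence of sample size leave only Jeffreys' rule, so any stopping-invariant rule there must be nonlocal.

Stopping invariance has costs. The prior depends on third moments of the score, and it does not factorize into the priors of independent experiments (Remark~\ref{rem:product}). It is also not designed for nuisance parameters: for a normal law with unknown mean $m$ and standard deviation $\sigma$ it equals $\sigma^{-7/2}dm\,d\sigma$. Theorem~\ref{thm:unique} shows that these features are forced by the axioms.

\appendix
\section{Proofs}\label{app}

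\subsection{Proof of Proposition~\ref{prop:stop}}\label{app:stop}

Assume first that $N$ is bounded. Fix $\bu$ and a direction $\bv$, and let $Z_k=\sum_{j\le k}\langle\bv,\bS_\bu(\omega_j)\rangle$. The score of $s^N$ in the direction $\bv$ is $Z_N$, so $\E_\bu[NZ_N]=\partial_\bv\nu$. The processes
\[
Z_k^2-k\,\bI(\bv,\bv),\qquad Z_k^3-3k\,\bI(\bv,\bv)Z_k-k\,T(\bv,\bv,\bv)
\]
are martingales. Optional stopping and polarization give \eqref{eq:stop}.

For a general regular $N$, put $N_m=\min(N,m)$ and $\nu_m=\E_\bu N_m$. The data of $s^{N_m}$ are a function of those of $s^N$. They generate $\sigma$-fields $\mathcal F_m$ that increase to the full $\sigma$-field of the stopped experiment. Differentiating the probability of an event of $\mathcal F_m$ in both models gives $\bS^{N_m}=\E_\bu[\bS^N\mid\mathcal F_m]$. Hence $\bS^{N_m}\to\bS^N$ in $L^3$, with norms at most $3\|\nabla s^N(\bu)\|_3$, which is locally bounded in $\bu$.

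It follows that $\nu_m\bI\to\bI^N$. Thus $\nu=\lim\nu_m$ is finite and continuous, and $\bI^N=\nu\bI$. Moreover,
\[
\sum_{j,k}I^{jk}T^{N_m}_{ijk}=\nu_m\eta_i+(n+2)\partial_i\nu_m ,
\]
so $\nabla\nu_m$ converges pointwise and locally boundedly to a continuous field. Integrating along segments shows that $\nu$ is $C^1$ and that this field is $\nabla\nu$. We can now pass to the limit in \eqref{eq:stop}. Contracting with $(\nu\bI)^{-1}$ gives the formula for $\bet^N$. \qed

\subsection{Three constructions of models}

The symbol $1$ denotes the constant function on an auxiliary probability space, so $s\otimes1$ is a lift of $s$. We put $\|r\|_{C^1}=\sup_\bu(\|r(\bu)\|_3+\|\nabla r(\bu)\|_3)$. To \emph{normalize} a positive $C^1$ map into $L^3$ is to divide it by its norm. This produces a family, and leaves the $1$-jet unchanged at each point where it was already the $1$-jet of a family.

The first lemma prescribes the skewness form. Its proof uses rapid oscillations in the manner of \citet{Nas54}; see \citet{Le05} for a related embedding theorem.

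\begin{lemma}[Correction]\label{lem:corr}
Let $s$ be a regular model on $\R^n$ and let $V$ be a bounded open set. Let $\bbe$ be a continuous $1$-form on $\R^n$ that equals $\bet_s$ outside $V$. Then there is a family $r$ on $\R^n$, equal to $1$ outside $V$, such that $\bet_{s\otimes r}=\bbe$.
\end{lemma}

\begin{proof}
Put $\Delta_i=\beta_i-\eta_{s,i}$ and $\delta=\max_i\sup|\Delta_i|$. If $\delta=0$ there is nothing to prove. Let $\bI_s\preceq\Lambda\,\Id$ on $\overline V$, so that $I_s^{ii}\ge1/\Lambda$ there. The function $(\Delta_i/I_s^{ii})^{1/3}$ is continuous and vanishes outside $V$. We can therefore choose $a_i\in C_c^\infty(V)$ with
\[
|a_i|^3\le\Lambda\delta,\qquad |a_i^3I_s^{ii}-\Delta_i|\le\delta/16 .
\]
There are smooth $1$-periodic functions $q$ with $27\int_0^1q'^3=1$, $\int_0^1|q'|^3\le1$, and $\int_0^1q'^2$ arbitrarily small: take for $q'$ a tall narrow positive bump minus its mean. For small $\varepsilon>0$, let $r_i(\bu)\in L^3[0,1]$ be the normalization of
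\[
t\longmapsto1+\varepsilon a_i(\bu)\,q(t+u_i/\varepsilon).
\]
By periodicity, the normalizing constant is a smooth function of $\varepsilon a_i(\bu)$ alone, so it is $1+O(\varepsilon)$ in $C^1$. Uniformly in $(\bu,t)$ we get $r_i=1+O(\varepsilon)$, $\partial_ir_i=a_iq'(t+u_i/\varepsilon)+O(\varepsilon)$, and $\partial_jr_i=O(\varepsilon)$ for $j\ne i$. With $\mathbf e_i$ the $i$th basis vector, \eqref{eq:IT} gives
\[
\bI_{r_i}=9a_i^2\Bigl(\int_0^1q'^2\Bigr)\mathbf e_i\mathbf e_i^\top+O(\varepsilon),\qquad T_{r_i}=a_i^3\,\mathbf e_i^{\otimes3}+O(\varepsilon).
\]
Let $s'=s\otimes r_1\otimes\dots\otimes r_n$. Choose first $\int q'^2$ and then $\varepsilon$ small. Then $\bI_{s'}-\bI_s$ is as small as we wish, and $\eta_{s',i}$ is as close as we wish to $\eta_{s,i}+a_i^3I_s^{ii}$, uniformly. So we can arrange that
\[
\max_i\sup|\beta_i-\eta_{s',i}|\le\delta/8,\qquad\|r_i-1\|_{C^1}\le2(\Lambda\delta)^{1/3}.
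\]
Each $r_i$ equals $1$ outside a compact subset of $V$, so $s'$ again satisfies the hypothesis.

Iterate, increasing the Fisher information by at most $2^{-k}\Id$ at step $k$, so that one value of $\Lambda$ serves throughout. We obtain families $r^{(1)},r^{(2)},\dots$ over $[0,1]$ with $\sum_j\|r^{(j)}-1\|_{C^1}<\infty$. View the partial products $\Pi_m=r^{(1)}\otimes\dots\otimes r^{(m)}$ in $L^3([0,1]^{\mathbb N})$. They are bounded in $C^1$, since $\|\Pi_m\|_3=1$ and $\|\nabla\Pi_m\|_3\le\sum_j\|\nabla r^{(j)}\|_3$. As $\Pi_m-\Pi_{m-1}=\Pi_{m-1}\otimes(r^{(m)}-1)$, they converge in $C^1$ to a map $r$. For each $\bu$, the series $\sum_j|r^{(j)}(\bu)-1|$ converges almost surely, so $r(\bu)>0$ almost surely. Thus $r$ is a family. Since $\bI$ and $T$ pass to the limit, $\bet_{s\otimes r}=\bbe$.
\end{proof}

\begin{lemma}[Extension]\label{lem:ext}
Let $s$ be a nondegenerate family on an open neighborhood $O$ of a compact set $K\subset\R^n$. There is a regular model on $\R^n$ that equals $s\otimes1$ near $K$. If $\bet_s=\nabla W$ on $O$, it can be chosen in $\Cc_n$, with a potential equal to $W$ near $K$.
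\end{lemma}

\begin{proof}
Take a compact neighborhood $K'\subset O$ of $K$, and $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near $K'$. Fix $v_0\in\Sp(\mu)$ and let $s_0$ be the normalization of $\chi s+(1-\chi)v_0$. Let $\vartheta\ge0$ be smooth, vanish exactly on $K'$, and equal $1$ outside a compact set. The map $\bu\mapsto\vartheta(\bu)(1,\bu)\in\R^{n+1}$ is an immersion outside $K'$, and it vanishes with its derivative on $K'$. Hence
\[
s_1(\bu)=s_0(\bu)\otimes G_{n+1}\bigl(\vartheta(\bu)(1,\bu)\bigr)
\]
is a regular model on $\R^n$ with the same $1$-jets as $s\otimes1$ on $K'$. Outside a large open ball $B$ containing the support of $\chi$, we have $\bet_{s_1}=0$. For the second statement, apply Lemma~\ref{lem:corr} with $V=B\setminus K'$ and $\bbe=\nabla(\chi W)$.
\end{proof}

The last lemma places infinitely many families inside one model, an idea borrowed from the theorem of \citet{Pee60} on local operators. Put $\bb_k=5^{-k}\mathbf e_1$, and let $D_k$ be the closed ball with center $\bb_k$ and radius $\|\bb_k\|/2$. These balls are disjoint, and none of them contains a point $2\bb_j$. We denote by $\mathcal W_3$ the Wasserstein distance of order three. Convergence in $\mathcal W_3$ means weak convergence together with convergence of the third absolute moment.

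\begin{lemma}[Insertion]\label{lem:ins}
Let $s$ be a regular model on a cell containing $0$. Let $e_k$ be nondegenerate families near $\bb_k$, over arbitrary sample spaces. Assume that the law of the score of $e_k$ at $\bb_k$ converges in $\mathcal W_3$ to that of $s$ at $0$. Then there is a regular model $\tilde s$ on the same cell that equals $s\otimes1$ outside $\bigcup_kD_k$ and, for all large $k$, equals a lift of $e_k$ near $\bb_k$.

If $s=G_n$ and each $\bet_{e_k}$ is a gradient, then $\tilde s$ can be chosen in $\Cc_n$, with a potential that vanishes at $\bb_k$ for all large $k$.
\end{lemma}

\begin{proof}
The law of $\bS_\bu$ is $\mathcal W_3$-continuous in $\bu$. Indeed, its third absolute moment is $27\|\nabla s(\bu)\|_3^3$. For bounded continuous $\varphi$, the integral $\int\varphi(3\nabla s/s)s^3d\mu$ is continuous, as one sees along almost everywhere convergent subsequences. So the distance $\epsilon_k$ between the laws of the scores of $s$ and $e_k$ at $\bb_k$ tends to $0$.

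Replace $s$ by $s\otimes1$ on $\Omega\times[0,1]$. By the transfer theorem \citep[Theorem~6.10]{Kal02}, there is a map $\kappa_k$ from this space to the sample space of $e_k$ with two properties under $P_{\bb_k}$. Its law is the distribution of $e_k$ at $\bb_k$, and the score of $e_k$ at $\bb_k$, composed with $\kappa_k$, is within $\epsilon_k$ of $\bS_{\bb_k}$ in $L^3$. Then
\[
\tilde e_k(\bu)=s(\bb_k)\cdot\bigl(e_k(\bu)/e_k(\bb_k)\bigr)\circ\kappa_k
\]
is a lift of $e_k$, with $\tilde e_k(\bb_k)=s(\bb_k)$ and $\|\nabla(\tilde e_k-s)(\bb_k)\|_3\le\epsilon_k/3$.

Choose $\delta_k<\|\bb_k\|/4$ so small that $\tilde e_k$ is defined and $\|\nabla(\tilde e_k-s)\|_3\le\epsilon_k+1/k$ on $B(\bb_k,2\delta_k)$. Fix $\chi\in C_c^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on the closed unit ball. Put $\chi_k(\bu)=\chi((\bu-\bb_k)/\delta_k)$. By the mean value inequality, $\|\chi_k(\tilde e_k-s)\|_{C^1}\le C(\epsilon_k+1/k)$. The supports are disjoint, so
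\[
s+\sum_{k\ge k_0}\chi_k(\tilde e_k-s)
\]
converges in $C^1$. Its values are convex combinations of positive functions. Let $\tilde s$ be its normalization. For large $k_0$ the perturbation is $C^1$-small and confined to a small neighborhood of $0$, so $\tilde s$ is nondegenerate. This proves the first statement.

For the second, let $W_k$ be the potential of $\tilde e_k$ on $B(\bb_k,2\delta_k)$ with $W_k(\bb_k)=0$. The $1$-jets of $\tilde e_k$ on this ball converge uniformly to the $1$-jet of $G_n\otimes1$ at $0$, where $T=0$. Hence $\sup\|\nabla W_k\|\to0$, and as above $W=\sum_{k\ge k_0}\chi_kW_k$ converges in $C^1$. Let $V$ be the union of the annuli $\{\delta_k<\|\bu-\bb_k\|<2\delta_k\}$. At each point outside $V$, the pair $(\tilde s,W)$ has the $1$-jet of some $(\tilde e_k,W_k)$ or of $(G_n\otimes1,0)$. Thus $\bet_{\tilde s}=\nabla W$ outside $V$, and we conclude by Lemma~\ref{lem:corr}.
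\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}

We have seen that the stated rules satisfy the axioms. Conversely, let $\pi$ satisfy (A1)--(A3) on $\K$. We treat both classes together: when $\K=\M_n$, all conditions on potentials are to be omitted. Put
\[
\rho_s=\log(d\pi_s/d\pi^{\mathrm J}_s).
\]
This continuous function is defined up to a constant. It is unchanged by lifts and tensor powers, and it commutes with restrictions and reparametrizations.

\medskip\noindent\emph{i) Independence of the path.}
A \emph{germ} at $\ba\in\R^n$ is a model in $\K$ on an arbitrarily small ball around $\ba$. Let $e$ and $e'$ be germs over the same sample space, at distinct points $\ba$ and $\ba'$, and let $w\in\R$. A \emph{$w$-bridge} from $e$ to $e'$ is a model $s\in\K$ on an open convex set containing $\ba$ and $\ba'$ such that
\[
s=e\otimes1\text{ near }\ba,\qquad s=e'\otimes1\text{ near }\ba',\qquad W(\ba')-W(\ba)=w .
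\]
Lemma~\ref{lem:ext} gives a $w$-bridge on $\R^n$ for every $w$, since the constants in the two local potentials can be chosen separately. We claim that
\[
R(e,e';w)=\rho_s(\ba')-\rho_s(\ba)
\]
does not depend on the bridge.

Let $s_1$ and $s_2$ be two $w$-bridges. Lift both to the product of the two auxiliary spaces. They then coincide on two small open balls $B\ni\ba$ and $B'\ni\ba'$. So do their potentials, once normalized to vanish at $\ba$. Since $n\ge2$, the intersection of the two domains contains arcs $\ell_1$ and $\ell_2$ from $\ba$ to $\ba'$ that meet only at their endpoints. In this intersection, choose disjoint open neighborhoods $O_i$ of the compact sets $\ell_i\setminus(B\cup B')$.

The family equal to $s_i$ on $B\cup B'\cup O_i$, for $i=1,2$, is well defined, and the two potentials glue to a potential for it. Extend it from $K=\ell_1\cup\ell_2$ to a model $s\in\K$ on $\R^n$ by Lemma~\ref{lem:ext}. By (A1) and (A2), $\rho_s-\rho_{s_i}$ is locally constant along $\ell_i$. So both bridges give the value $\rho_s(\ba')-\rho_s(\ba)$, which proves the claim.

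The function $R$ has the following properties.
\begin{enumerate}[label=(R\arabic*)]
\item $R(e',e;-w)=-R(e,e';w)$. For germs at three distinct points,
\[
R(e,e';w)+R(e',e'';w')=R(e,e'';w+w').
\]
To see this, extend the three germs to one model by Lemma~\ref{lem:ext}.
\item $R(e,e';w)$ is unchanged if the same lift, the same diffeomorphism of $\R^n$, or the same tensor power is applied to both germs. To see this, apply the operation to a bridge on $\R^n$, using $J\otimes\Id$ for a lift $J$. Tensor powers do not change $\bet$.
\end{enumerate}
Write $R(e,e')=R(e,e';0)$. We show in steps ii)--iv) that this quantity vanishes.

\medskip\noindent\emph{ii) Gaussian germs.}
A \emph{Gaussian germ} at $\bc$ is a germ $\Gamma(\bu)=G_n(\bB(\bu-\bc))$ with $\det\bB>0$. Let $\Gamma$ and $\Gamma'$ be Gaussian germs at $\bc\ne\bc'$. Then $\Gamma=\Gamma'\circ A$ for an orientation-preserving affine map $A$ with $A(\bc)=\bc'$. Since $n\ge2$, the disc theorem \citep[Chapter~8, Section~3]{Hir76} gives a diffeomorphism of $\R^n$ equal to $A$ near $\bc$ and to $A^{-1}$ near $\bc'$. Applying first this diffeomorphism and then the exchange of the two factors, we get
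\[
R(\Gamma\otimes1,1\otimes\Gamma')=R(\Gamma'\otimes1,1\otimes\Gamma)=R(1\otimes\Gamma',\Gamma\otimes1).
\]
By (R1), this number is $0$.

From now on, each new Gaussian germ lives on its own factor of the sample space and is based at a point not otherwise in use. Factors $1$ are omitted, which is harmless by (R2). With this convention, $R(v\otimes\Gamma,v\otimes\Gamma')=0$ for every $v\in\Sp(\mu)$. For $v,v'\in\Sp(\mu)$ and a germ $e$ at $\ba$, (R1) then shows that
\[
D(v,v')=R(v\otimes\Gamma,v'\otimes\Gamma'),\qquad F(e)=R(e(\ba)\otimes\Gamma,e)
\]
do not depend on the Gaussian germs.

The germ $\Gamma^{\otimes k}$ is the image of the Gaussian germ with matrix $\sqrt k\,\bB$ under the lift with statistic $k^{-1/2}(\bz_1+\dots+\bz_k)$, and this lift sends $1$ to $1$. Hence, by (R2), both $D$ and $F$ are unchanged by lifts and by tensor powers. Moreover, $F$ is unchanged by orientation-preserving affine reparametrizations.

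\medskip\noindent\emph{iii) Separation of the endpoints.}
By tensor invariance, then (R1), then invariance under lifts,
\[
D(v,v')=D(v\otimes v,v'\otimes v')=D(v\otimes v,v'\otimes v)+D(v'\otimes v,v'\otimes v')=2D(v,v').
\]
So $D=0$. Applying (R1) along the chain $e$, $e(\ba)\otimes\Gamma$, $e'(\ba')\otimes\Gamma'$, $e'$ gives
\begin{equation}\label{eq:sep}
R(e,e')=F(e')-F(e).
\end{equation}

\noindent\emph{iv) The function $F$ is constant.}
As in \citet{Dow18}, we use the central limit theorem; Lemma~\ref{lem:ins} takes the place of the continuity hypothesis made there. Let $e^0$ and $e^1$ be any two germs, at $\ba_0$ and $\ba_1$, with Fisher matrices $\bI_0$ and $\bI_1$ at these points. For $k\ge1$ and $j=k\bmod2$, put
\[
e_k(\bu)=(e^j)^{\otimes k}\bigl(\ba_j+(k\bI_j)^{-1/2}(\bu-\bb_k)\bigr).
\]
By step ii), $F(e_k)=F(e^j)$. The score of $e_k$ at $\bb_k$ is a standardized sum of $k$ independent, identically distributed, centered vectors in $L^3$. The cubes of the norms of such sums are uniformly integrable, by \citet{vB65} applied to each coordinate. So the laws of these scores converge in $\mathcal W_3$ to the standard normal law.

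Apply Lemma~\ref{lem:ins} with $s=G_n$. For large $k$, the resulting model $\tilde s\in\K$ is a $0$-bridge between its own germs at $\bb_{2k}$ and $\bb_{2k+1}$, and these germs are lifts of $e_{2k}$ and $e_{2k+1}$. By \eqref{eq:sep},
\[
\rho_{\tilde s}(\bb_{2k+1})-\rho_{\tilde s}(\bb_{2k})=F(e^1)-F(e^0).
\]
The left side tends to $0$, because $\rho_{\tilde s}$ is continuous at $0$. Hence $F$ is constant, and $R(e,e')=0$ for all pairs.

\medskip\noindent\emph{v) Conclusion.}
The restriction of any model to a ball is a bridge between any two of its germs in that ball. If $\K=\M_n$, step iv) therefore shows that every $\rho_s$ is locally constant, hence constant. This proves part i) of the theorem.

Let $\K=\Cc_n$. Given two pairs of germs, translate one pair so that the four base points are distinct, and lift both pairs to a common product space. By (R1), (R2) and step iv), the two pairs have the same value of $R(\cdot,\cdot\,;w)$. Call it $c(w)$. The function $c$ is additive by (R1), and
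\[
\rho_s(\bu)-\rho_s(\ba)=c\bigl(W(\bu)-W(\ba)\bigr)
\]
whenever $\bu$ and $\ba$ lie in a ball inside the domain of $s$. Apply this to $n$ independent Poisson variables in natural coordinates, for which $W=u_1+\dots+u_n$. Since $\rho_s$ is continuous, so is $c$. Thus $c(w)=-\alpha w/2$ for some $\alpha\in\R$. Then $\rho_s+\alpha W/2$ is constant for every $s\in\Cc_n$, that is, $\pi=\pi^{(\alpha)}$. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

\emph{i)} Since (A4) contains (A3), Theorem~\ref{thm:class} gives $\pi=\pi^{(\alpha)}$ on $\Cc_n$, with $\alpha=0$ if the rule is defined on $\M_n$. In the model $G_n$, let $N=1$ if the first coordinate of the first observation is positive, and $N=2$ otherwise. Then $\nu$ is not constant, so \eqref{eq:alphastop} forces $\alpha=n/(n+2)$. Both statements follow.

\medskip\noindent\emph{ii)} The rule $\pi^\star$ has the stated properties. Let $\pi$ be another such rule, and now put $\rho_s=\log(d\pi_s/d\pi^\star_s)$. This function is $C^1$. Up to a constant, it is unchanged by lifts and bounded stopping, and it commutes with restrictions and reparametrizations. After a translation, it suffices to prove that $\rho_s'(0)=0$ for every model $s$ defined near $0$.

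Let $B$ be a standard Brownian motion. On the Wiener space of paths of length $\delta$, consider the model
\[
s_\delta(u)=\exp\bigl\{(uB_\delta-u^2\delta/2)/3\bigr\}.
\]
Reflection of paths is a lift that turns $s_\delta(u)$ into $s_\delta(-u)$. So $\rho_{s_\delta}$ is even. By (A4),
\begin{equation}\label{eq:zero}
\rho'_{s_\delta^N}(0)=0\quad\text{for every bounded stopping time }N.
\end{equation}
At $u=0$, successive observations from $s_\delta$ concatenate to a Brownian motion, and the score of $s_\delta^N$ is $B_{N\delta}$.

The score of $s$ at $0$ is centered and belongs to $L^3$. By the Skorokhod embedding in the form of \citet{Dub68}, it has the law of $B_\zeta$ for a stopping time $\zeta$ of the Brownian filtration with $\E\zeta<\infty$. For $t>0$ and $m\ge1$, take $\delta=t/m$ and $N=\min(m,\lfloor\zeta/\delta\rfloor+1)$. This is a bounded stopping time for the observations from $s_\delta$. As $m\to\infty$, $B_{N\delta}\to B_{\zeta\wedge t}$ almost surely and in $L^3$, being dominated by $\sup_{[0,t]}|B|$. As $t\to\infty$, $B_{\zeta\wedge t}=\E[B_\zeta\mid\mathcal F_t]\to B_\zeta$ in $L^3$.

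Choose a diagonal sequence of these stopped models, and translate the $k$th one from $0$ to $\bb_k$. We obtain models $e_k$ that satisfy the hypothesis of Lemma~\ref{lem:ins}, and $\rho'_{e_k}(\bb_k)=0$ by \eqref{eq:zero}. For the resulting model $\tilde s$ and all large $k$,
\[
\rho'_{\tilde s}(\bb_k)=0,\qquad\rho'_{\tilde s}(2\bb_k)=\rho'_s(2\bb_k).
\]
Both derivatives are continuous at $0$, so $\rho'_s(0)=\rho'_{\tilde s}(0)=0$. \qed

\subsection{Proof of Proposition~\ref{prop:global}}\label{app:global}

The forms $\bet-\nabla V$ of finite energy make up a nonempty affine subspace of a weighted $L^n$ space, which is uniformly convex. The subspace is closed. Indeed, convergence in that space implies convergence in $L^n_{\mathrm{loc}}$, and a limit of gradients is then a gradient by the Poincar\'e inequality. So the subspace has a unique element of least norm, which determines $V_s$ up to a constant.

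On each compact subset of $U$, the integrand of $\mathcal E_s$ lies between $c\|\nabla V\|^n-C$ and $C\|\nabla V\|^n+C$ for some $c,C>0$. Scalar local minimizers of integrals with this growth are locally H\"older continuous \citep{GG82}. Hence $V_s$ is continuous.

The energy is invariant under lifts and reparametrizations, which gives (A1). The integrand is unchanged when $\bI$ is multiplied by a positive function. Proposition~\ref{prop:stop} therefore gives
\[
\mathcal E_{s^N}\bigl(V+(n+2)\log\nu\bigr)=\mathcal E_s(V).
\]
So $s^N$ has finite energy and $V_{s^N}=V_s+(n+2)\log\nu$, and the factor $\nu^{n/2}$ cancels as in \eqref{eq:alphastop}. If $s\in\Cc_n$, then $\mathcal E_s(W)=0$, so $V_s=W$. \qed

\subsection{Proof of Proposition~\ref{prop:proper}}\label{app:proper}

We adapt the usual bound of affine surface area by H\"older's inequality. In natural coordinates, put
\[
\phi(\bth)=\beta d_f(\bz,\bx)=\beta\bigl(\psi(\bth)-\langle\bz,\bth\rangle+f(\bz)\bigr).
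\]
Since $f=\psi^*$ is bounded near $\bz$, we have $\phi(\bth)\ge c\|\bth\|-C$ for some $c>0$. With $\lambda=(n+2)/(n+1)$,
\[
\int e^{-\phi}(\det\nabla^2\phi)^{\frac1{n+2}}d\bth\le
\Bigl(\int\frac{\det\nabla^2\phi}{(1+\|\nabla\phi\|)^{n+1}}d\bth\Bigr)^{\frac1{n+2}}
\Bigl(\int(1+\|\nabla\phi\|)e^{-\lambda\phi}d\bth\Bigr)^{\frac{n+1}{n+2}}.
\]
As $\nabla\phi$ is injective, the first integral on the right is at most $\int_{\R^n}(1+\|\bv\|)^{-n-1}d\bv<\infty$. For the second, $e^{-\lambda\phi}$ is integrable. On each line parallel to the $i$th axis it is unimodal, so the integral of $\lambda|\partial_i\phi|e^{-\lambda\phi}$ along the line is at most twice its supremum there. This supremum decays exponentially in the other coordinates. Hence both integrals are finite.

The posterior after $k$ observations with mean $\bz$ is \eqref{eq:conj} with $\beta=k$. \qed

\subsection{Proof of Proposition~\ref{prop:formula}}\label{app:formula}

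Fix a family and a point $\bth$. After a linear change of coordinates, $\nabla^2\psi(\bth)=\Id$. For a sample of size $k$ in the coordinates $\sqrt k\,\bth$, the $j$th derivative of the log-partition function is $k^{1-j/2}\nabla^j\psi$. So (A1) and (A3) give
\[
\nabla\log\pi(\bth)=\sqrt k\,\Phi\bigl(\Id,k^{-1/2}\nabla^3\psi,k^{-1}\nabla^4\psi,\dots\bigr).
\]
The Gaussian case shows that $\Phi(\Id,0,\dots,0)=0$. Letting $k\to\infty$ yields $\nabla\log\pi(\bth)=L(\nabla^3\psi)$, for a linear map $L$ that does not depend on the family.

For a unit vector $\bv$, take a Poisson variable of mean one along $\bv$ and an independent standard normal vector in $\bv^\perp$. Then $\nabla^3\psi=\bv^{\otimes3}$. Invariance under orthogonal maps gives $L(\bv^{\otimes3})=\gamma\bv$, with $\gamma$ independent of $\bv$. These tensors span the symmetric $3$-tensors, so $L$ is $\gamma$ times the trace. Hence $\nabla\log\pi=\gamma\nabla\log\det\nabla^2\psi$ for every family.

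On the simplex $p_0+\dots+p_n=1$, the measure $(\det\nabla^2\psi)^\gamma d\bth$ has density $(p_0\cdots p_n)^{\gamma-1}$ under multinomial sampling. It has density $p_0^{-(n+1)\gamma}(p_1\cdots p_n)^{\gamma-1}$ when sampling stops at a fixed count in cell $0$. The two agree only for $\gamma=1/(n+2)$. \qed

\begin{thebibliography}{99}\small

\bibitem[Akahira and Takeuchi(1989)]{AT89} M.~Akahira and K.~Takeuchi. Third order asymptotic efficiency of the sequential maximum likelihood estimation procedure. \emph{Sequential Anal.}, 8:333--359, 1989.

\bibitem[Anscombe(1964)]{Ans64} F.~J. Anscombe. Normal likelihood functions. \emph{Ann. Inst. Statist. Math.}, 16:1--19, 1964.

\bibitem[Ay et~al.(2015)]{AJLS15} N.~Ay, J.~Jost, H.~V. L\^e, and L.~Schwachh\"ofer. Information geometry and sufficient statistics. \emph{Probab. Theory Related Fields}, 162:327--364, 2015.

\bibitem[Ay et~al.(2018)]{AJLS18} N.~Ay, J.~Jost, H.~V. L\^e, and L.~Schwachh\"ofer. Parametrized measure models. \emph{Bernoulli}, 24:1692--1725, 2018.

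\bibitem[Berger and Wolpert(1988)]{BW88} J.~O. Berger and R.~L. Wolpert. \emph{The Likelihood Principle}. IMS, second edition, 1988.

\bibitem[Blaschke(1923)]{Bla23} W.~Blaschke. \emph{Vorlesungen \"uber Differentialgeometrie II}. Springer, 1923.

\bibitem[Chentsov(1982)]{Che82} N.~N. Chentsov. \emph{Statistical Decision Rules and Optimal Inference}. AMS, 1982.

\bibitem[de~Heide and Gr\"unwald(2021)]{dHG21} R.~de~Heide and P.~D. Gr\"unwald. Why optional stopping can be a problem for Bayesians. \emph{Psychon. Bull. Rev.}, 28:795--812, 2021.

\bibitem[Dowty(2018)]{Dow18} J.~G. Dowty. Chentsov's theorem for exponential families. \emph{Inf. Geom.}, 1:117--135, 2018.

\bibitem[Dubins(1968)]{Dub68} L.~E. Dubins. On a theorem of Skorohod. \emph{Ann. Math. Statist.}, 39:2094--2097, 1968.

\bibitem[Fall et~al.(2026)]{FBD26} M.~D. Fall, E.~Barat, and N.~Dobigeon. Bregman geometry in regular exponential families: dual representations and relative smoothness. arXiv:2611.18480, 2026.

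\bibitem[Gauduchon(1984)]{Gau84} P.~Gauduchon. La 1-forme de torsion d'une vari\'et\'e hermitienne compacte. \emph{Math. Ann.}, 267:495--518, 1984.

\bibitem[Giaquinta and Giusti(1982)]{GG82} M.~Giaquinta and E.~Giusti. On the regularity of the minima of variational integrals. \emph{Acta Math.}, 148:31--46, 1982.

\bibitem[Gr\"unwald and Harremo\"es(2009)]{GH09} P.~Gr\"unwald and P.~Harremo\"es. Finiteness of redundancy, regret, Shtarkov sums, and Jeffreys integrals in exponential families. In \emph{Proc. IEEE ISIT}, pages 714--718, 2009.

\bibitem[Harremo\"es(2013)]{Har13} P.~Harremo\"es. Extendable MDL. arXiv:1301.6465, 2013.

\bibitem[Hartigan(1964)]{Har64} J.~Hartigan. Invariant prior distributions. \emph{Ann. Math. Statist.}, 35:836--845, 1964.

\bibitem[Hartigan(1965)]{Har65} J.~Hartigan. The asymptotically unbiased prior distribution. \emph{Ann. Math. Statist.}, 36:1137--1152, 1965.

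\bibitem[Hassairi and Letac(2025)]{HL25} A.~Hassairi and G.~Letac. Simple cubic variance functions on $\R^n$, part one. arXiv:2512.19303, 2025.

\bibitem[Hirsch(1976)]{Hir76} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem[Jiang et~al.(2020)]{JTZ20} R.~Jiang, J.~Tavakoli, and Y.~Zhao. Weyl prior and Bayesian statistics. \emph{Entropy}, 22:467, 2020.

\bibitem[Kallenberg(2002)]{Kal02} O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem[Kass and Wasserman(1996)]{KW96} R.~E. Kass and L.~Wasserman. The selection of prior distributions by formal rules. \emph{J. Amer. Statist. Assoc.}, 91:1343--1370, 1996.

\bibitem[Kerman(2011)]{Ker11} J.~Kerman. Neutral noninformative and informative conjugate beta and gamma prior distributions. \emph{Electron. J. Stat.}, 5:1450--1470, 2011.

\bibitem[Kumon et~al.(2011)]{KTT11} M.~Kumon, A.~Takemura, and K.~Takeuchi. Conformal geometry of statistical manifold with application to sequential estimation. arXiv:1102.3471, 2011.

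\bibitem[L\^e(2005)]{Le05} H.~V. L\^e. Statistical manifolds are statistical models. \emph{J. Geom.}, 84:83--93, 2005.

\bibitem[Letac and Mora(1990)]{LM90} G.~Letac and M.~Mora. Natural real exponential families with cubic variance functions. \emph{Ann. Statist.}, 18:1--37, 1990.

\bibitem[Nash(1954)]{Nas54} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.

\bibitem[Okamoto et~al.(1991)]{OAT91} I.~Okamoto, S.~Amari, and K.~Takeuchi. Asymptotic theory of sequential estimation: differential geometrical approach. \emph{Ann. Statist.}, 19:961--981, 1991.

\bibitem[Peetre(1960)]{Pee60} J.~Peetre. Rectification \`a l'article ``Une caract\'erisation abstraite des op\'erateurs diff\'erentiels''. \emph{Math. Scand.}, 8:116--120, 1960.

\bibitem[Perks(1947)]{Per47} W.~Perks. Some observations on inverse probability including a new indifference rule. \emph{J. Inst. Actuar.}, 73:285--334, 1947.

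\bibitem[Sun and Berger(2008)]{SB08} D.~Sun and J.~O. Berger. Objective Bayesian analysis under sequential experimentation. \emph{IMS Collections}, 3:19--32, 2008.

\bibitem[Takeuchi and Amari(2005)]{TA05} J.~Takeuchi and S.~Amari. $\alpha$-parallel prior and its properties. \emph{IEEE Trans. Inform. Theory}, 51:1011--1023, 2005.

\bibitem[von Bahr(1965)]{vB65} B.~von Bahr. On the convergence of moments in the central limit theorem. \emph{Ann. Math. Statist.}, 36:808--818, 1965.

\bibitem[Ye(1993)]{Ye93} K.~Ye. Reference priors when the stopping rule depends on the parameter of interest. \emph{J. Amer. Statist. Assoc.}, 88:360--363, 1993.

\end{thebibliography}
\end{document}
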